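# Coercivity conditions and bounded solutions of second order monotone inclusions in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a reflexive, strictly convex and smooth real Banach space with duality mapping $J$, and let $A:X\to2^{X^*}$ be maximal monotone. We study the inclusion $(Ju')'\in Au$ on the half-line, in an integral sense and with $u(0)\in D(A)$. In Hilbert spaces, Barbu proved that a zero of $A$ yields a bounded solution. We show that this holds for all $A$ if and only if $X$ is a Hilbert space or is finite-dimensional. In dimension $d$, the length of the bounded solution is at most $C_d$ times the initial distance to the zero set, where $C_d$ depends neither on $A$ nor on the norm. In every infinite-dimensional non-Hilbert $X$, boundedness fails for the subdifferential of some Lipschitz convex function with a unique minimizer. In every $X$, a zero yields a unique solution of finite energy, which is bounded if $0$ is interior to the range of $A$.

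**Keywords.** Coercivity conditions; Maximal monotone operators; Second order evolution inclusions; Finite length; Characterizations of Hilbert spaces.

## 1. Introduction

Throughout the paper, $X$ is a real Banach space which is reflexive, strictly convex and smooth, and $\langle x,x^*\rangle$ is the pairing of $X$ with $X^*$. The duality mapping $J:X\to X^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is then a bijection. Both $J$ and $J^{-1}$ are Gâteaux derivatives of $\frac12\|\cdot\|^2$. They are homogeneous, strictly monotone and norm-to-weak continuous, and
$$\langle x-y,Jx-Jy\rangle\ge(\|x\|-\|y\|)^2$$
(see [1]). We call $X$ a Hilbert space when its given norm comes from an inner product. The letter $A$ always stands for a maximal monotone operator $X\to2^{X^*}$, with domain $D(A)$, range $R(A)$ and graph $G(A)$.

Extending work of Zhang, He and Jiang [2] in Hilbert spaces, Khatibzadeh, Rezaei and Ranjbar [3] characterized the solvability of
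$$0\in Ax \tag{1.1}$$
by a weak coercivity condition. One of their motivations is Barbu's theorem [4, 5]: in a Hilbert space, if (1.1) is solvable, then $u''\in Au$ has a unique bounded solution on $[0,\infty)$ starting from any point of $D(A)$. Their criterion is valid in Banach spaces, so it is natural to ask whether this consequence is valid there too. For an operator from $X$ to $X^*$, the problem reads
$$(Ju')'(t)\in Au(t),\quad t>0,\qquad u(0)=x. \tag{1.2}$$
If $A=\partial f$, this is the Euler–Lagrange inclusion of $\int(\frac12\|u'\|^2+f(u))\,dt$. We determine the spaces $X$ in which Barbu's theorem holds for (1.2). Three lines of earlier work are close to this question.

**1. Second order inclusions.** The Hilbert space theory was developed further in [6, 7]; see also the monograph [8]. It rests on the convexity of $t\mapsto\|u(t)-z\|^2$ for a zero $z$. Poffald and Reich [9] extended it, under geometric assumptions, to $u''\in Au$ with an accretive operator $A:X\to2^X$, for which that convexity survives. It is not available for (1.2). Inclusions with a nonlinear leading term were studied on bounded intervals, with values in $\mathbb R^N$, in [10].

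**2. Length of trajectories.** Bounded steepest descent curves of convex functions on Euclidean space have finite length [11]. The same is true of bounded self-contracted curves in finite dimensions [12, 13], and of some relaxations of them [14]. First order monotone flows lack this property, as a rotation of the plane shows. We prove it for (1.2) with an arbitrary maximal monotone operator having a zero. To our knowledge this is new even for the Euclidean norm.

**3. Counterexamples.** Véron [15] showed that bounded solutions in a Hilbert space need not converge strongly. Ohta and Sturm [16] showed that convex gradient flows need not be contractive for non-Euclidean norms. We obtain unbounded solutions in every infinite-dimensional non-Hilbert $X$. As in [17], a curve is chosen first and a convex function is then fitted to it.

Section 2 contains the coercivity conditions, the notion of solution and a comparison principle. In Section 3 we solve (1.2) for $x\in D(A)$ whenever $A$ has a zero. Section 4 gives the length estimate in finite dimensions, and Section 5 constructs the unbounded solutions. The classification, Theorem 6.1, and its form for equilibrium problems are in Section 6.

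## 2. Coercivity Conditions and Solutions of Problem (1.2)

**Definition 2.1** ([3, Definition 2.2]). The operator $A$ satisfies condition (A), respectively (B), if for some $\rho>0$ and $z\in X$, each $x\in D(A)$ with $\|x-z\|>\rho$ admits $y\in D(A)$ such that $\|y-z\|<\|x-z\|$ and, respectively,

(A) $\langle x-y,x^*\rangle\ge0$ for all $x^*\in Ax$;

(B) $\langle x-y,y^*\rangle>0$ for some $y^*\in Ay$.

By [3, Theorem 3.1], condition (A) holds exactly when $A^{-1}(0)\ne\emptyset$.

The next definition is modelled on Bénilan's integral solutions of first order equations [18].

**Definition 2.2.** A *solution* is a function $u$, belonging to $H^1(0,T;X)$ for all $T>0$, such that $p=Ju'$ satisfies
$$\frac{d}{dt}\langle u-y,p\rangle\ge\|u'\|^2+\langle u-y,y^*\rangle\qquad\text{for all }(y,y^*)\in G(A) \tag{2.1}$$
in the sense of distributions on $(0,\infty)$. It solves (1.2) if also $u(0)=x$. It has *finite energy* if $u'\in L^2(0,\infty;X)$, and it is *strong* if $p$ is locally absolutely continuous on $(0,\infty)$.

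For locally absolutely continuous $p$, (2.1) says that $\langle u-y,p'-y^*\rangle\ge0$ at every Lebesgue point of $p'$. By maximality, this is equivalent to $p'\in Au$ a.e.

We use Hardy's inequality,
$$\int_0^\infty t^{-2}\|w(t)-w(0)\|^2\,dt\le4\int_0^\infty\|w'\|^2\,dt,$$
and the following immediate consequence of maximality, which underlies Fitzpatrick's representation [19]:
$$\inf_{(y,y^*)\in G(A)}\langle w-y,w^*-y^*\rangle\le0\qquad\text{for all }(w,w^*)\in X\times X^*. \tag{2.2}$$

**Lemma 2.1.** *On $(0,\infty)$, let $u\in H^1_{\rm loc}$ be $X$-valued, let $p\in L^2_{\rm loc}$ be $X^*$-valued, and let $g,m\in L^1_{\rm loc}$ be real. Suppose that, in distributions,*
$$(g-\langle y,p\rangle)'\ge m+\langle u-y,y^*\rangle\qquad\text{for all }(y,y^*)\in G(A). \tag{2.3}$$
*Then $(g-\langle u,p\rangle)'\ge m-\langle u',p\rangle$.*

*Proof.* Convolve (2.3) with a nonnegative mollifier. At each point where the convolutions are defined,
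$$g_\varepsilon'-m_\varepsilon-\langle u_\varepsilon,p_\varepsilon'\rangle+\langle u_\varepsilon-y,p_\varepsilon'-y^*\rangle\ge0$$
for all $(y,y^*)\in G(A)$. By (2.2), the last term may be dropped. Thus $(g_\varepsilon-\langle u_\varepsilon,p_\varepsilon\rangle)'\ge m_\varepsilon-\langle u_\varepsilon',p_\varepsilon\rangle$. Both products converge in $L^1_{\rm loc}$ as $\varepsilon\to0$. □

**Lemma 2.2.** *Let $u_1,u_2$ be solutions of finite energy, and let $p_i=Ju_i'$. At every common Lebesgue point $t>0$ of $p_1$ and $p_2$,*
$$\langle u_2(t)-u_1(t),p_1(t)-p_2(t)\rangle\ge\int_t^\infty\langle u_1'-u_2',p_1-p_2\rangle\,ds. \tag{2.4}$$
*If $u_1(0)=u_2(0)$, then $u_1=u_2$.*

*Proof.* Apply Lemma 2.1 with $u,p,g,m$ equal to the averages over $i=1,2$ of $u_i$, $p_i$, $\langle u_i,p_i\rangle$, $\langle u_i',p_i\rangle$. For $H=\langle u_1-u_2,p_1-p_2\rangle$, this gives
$$H'\ge\langle u_1'-u_2',p_1-p_2\rangle\ge0.$$
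So $H$ agrees a.e. with a nondecreasing function. Hardy's inequality gives $\int_1^\infty|H|\,dt/t<\infty$. Hence $H(\infty)=0$, and (2.4) follows.

If the initial values agree, then also $\int_0^1|H|\,dt/t<\infty$, so $H(0+)=0$. Therefore $H=0$, and strict monotonicity of $J$ gives $u_1'=u_2'$. □

A zero $z$ of $A$ is a constant solution. Thus every solution of finite energy satisfies, at the Lebesgue points of $p$,
$$\langle z-u(t),p(t)\rangle\ge\int_t^\infty\|u'\|^2\,ds. \tag{2.5}$$

## 3. Coercivity Condition (A) and Problem (1.2)

**Theorem 3.1.** *Let $A$ satisfy (A), and let $x\in D(A)$. Then (1.2) has a unique solution of finite energy. Its speed $\|u'\|$ agrees a.e. with a convex nonincreasing function $v$ on $(0,\infty)$. If $A$ maps bounded sets to bounded sets, the solution is strong.*

*Proof.* Uniqueness is contained in Lemma 2.2. After a translation, assume that $0\in A0$, and fix $x^*\in Ax$.

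*Discretization.* Let $n\ge2$, $h=1/n$ and $N=n^2$. Put $u_0=x$ and $u_N=0$. There are $u_1,\dots,u_{N-1}$ such that, with $p_k=J((u_{k+1}-u_k)/h)$,
$$\xi_k:=(p_k-p_{k-1})/h\in Au_k,\qquad 1\le k<N.$$
Indeed, we seek a zero of the sum of $hA\times\dots\times hA$ and the gradient of the continuous convex function $\sum\|u_{k+1}-u_k\|^2/(2h)$ on $X^{N-1}$. In a reflexive space, the sum of two maximal monotone operators is maximal monotone if one of them is everywhere defined [20]. This sum is coercive in the classical sense, because the convex function grows quadratically and $0\in A0$. It is therefore surjective [5].

Let $E_n=h\sum\|p_k\|^2$ and $\theta_k=(1-kh)_+$. Monotonicity gives
$$\langle u_k-\theta_kx,\xi_k\rangle=\theta_k\langle u_k-x,\xi_k\rangle+(1-\theta_k)\langle u_k,\xi_k\rangle\ge\theta_k\langle u_k-x,x^*\rangle.$$
Multiply by $h$, sum by parts, and use $\|u_k-x\|\le\sqrt{E_n}$ for $kh\le1$. The result is $\sqrt{E_n}\le\|x\|+\|x^*\|$.

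Monotonicity also gives $\langle u_{k+1}-u_k,p_{k+1}-2p_k+p_{k-1}\rangle\ge0$, whence
$$2\|p_k\|\le\|p_{k-1}\|+\|p_{k+1}\|,\qquad1\le k\le N-2. \tag{3.1}$$

*Passage to the limit.* Let $u^n$ be the piecewise affine interpolant, extended by $0$ for $t\ge n$. Put $p^n=J(u^n)'$, $v^n=\|p^n\|$ and $g^n=\langle u^n,p^n\rangle$. Along a subsequence, $(u^n)'\rightharpoonup u'$ and $p^n\rightharpoonup p$ in $L^2(0,\infty)$, where $u(0)=x$, and $g^n\rightharpoonup g$ in each $L^2(0,T)$.

Nonnegative convex functions bounded in $L^2$ are locally equi-Lipschitz. By (3.1), we may therefore assume that $v^n\to v$ locally uniformly on $(0,\infty)$. The limit is convex and square integrable, hence nonincreasing. Also $\|u'\|\le v$ and $\|p\|\le v$ a.e.

For $(y,y^*)\in G(A)$, we have on $(0,n)$
$$(g^n-\langle y,p^n\rangle)'=(v^n)^2+\sum_kh\langle u_k-y,\xi_k\rangle\delta_{kh}\ge(v^n)^2+\sum_kh\langle u_k-y,y^*\rangle\delta_{kh},$$
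where $\delta_{kh}$ is a Dirac mass. Since $\langle u^n,y^*\rangle$ converges locally uniformly, (2.3) holds with $m=v^2$. By Lemma 2.1, $D=g-\langle u,p\rangle$ satisfies
$$D'\ge v^2-\langle u',p\rangle\ge0.$$
On the other hand, $D$ is the weak limit of $\langle u^n-x,p^n\rangle-\langle u-x,p\rangle$. Hardy's inequality gives $\int_0^\infty|D|\,dt/t<\infty$, and a monotone function with this property vanishes.

Hence $g=\langle u,p\rangle$ and $\langle u',p\rangle=v^2$. Thus $p=Ju'$ and $\|u'\|=v$, and (2.3) becomes (2.1). Finally, if $A$ is bounded on bounded sets, the $\xi_k$ are uniformly bounded for $kh\le T$. Then $p$ is locally Lipschitz. □

**Theorem 3.2.** *(1) If there is a bounded solution, then $A$ satisfies (A), and that solution has finite energy.*

*(2) The solution $u$ of Theorem 3.1 satisfies $\|u(t)\|=O(t^{1/3})$. Its weak cluster points as $t\to\infty$ are zeros of $A$. It is bounded if $0\in\operatorname{int}R(A)$.*

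*Proof.* Testing (2.1) with $\zeta^2$, where $\zeta\in C_c^\infty(0,\infty)$, gives
$$\int\zeta^2\Big(\tfrac12\|u'\|^2+\langle u-y,y^*\rangle\Big)dt\le2\int(\zeta')^2\|u-y\|^2dt. \tag{3.2}$$
Choose $\zeta_T$ supported in $[T,T+\sqrt T]$ with $\int\zeta_T^2=1$ and $\int(\zeta_T')^2=C/T$. For $\bar u_T=\int\zeta_T^2u\,dt$, we obtain
$$\langle\bar u_T-y,y^*\rangle\le\frac{2C}{T}\sup_{[T,T+\sqrt T]}\|u-y\|^2. \tag{3.3}$$

(1) By (3.3) and maximality, a weak cluster point $z$ of $\bar u_T$ is a zero. Now use (3.2) with $(y,y^*)=(z,0)$ and with cutoffs equal to $1$ on $[1,T]$, for which $\int(\zeta')^2$ stays bounded. This gives finite energy.

(2) The growth estimate uses a device of DeVore and Temlyakov [21]. Let $z$ be a zero, and put $E(t)=\int_t^\infty v^2$ and $S(t)=\|x-z\|+\int_0^tv$. By (2.5), $E\le vS$, so $(SE)'=vE-Sv^2\le0$. Thus $SE\le C_0$ for some $C_0>0$, and $-E'=v^2\ge E^4/C_0^2$. It follows that $E(t)=O(t^{-1/3})$. Since $tv(2t)^2\le E(t)$, we get $v(t)=O(t^{-2/3})$ and $\|u(t)\|=O(t^{1/3})$.

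In particular, $\|u(T)-\bar u_T\|\le\sqrt T\,v(T)\to0$. Then (3.3) gives
$$\limsup_{t\to\infty}\langle u(t)-y,y^*\rangle\le0\qquad\text{for all }(y,y^*)\in G(A).$$
The assertion on cluster points follows by maximality. If $R(A)$ contains a ball about $0$, every functional is bounded above along $u$, and the uniform boundedness principle applies. □

Classical coercivity, which makes $A$ surjective, therefore gives bounded solutions in every $X$. We turn to the weaker conditions (A) and (B).

## 4. Problem (1.2) in Finite-Dimensional Spaces

In this section $|\cdot|$ is a Euclidean norm with inner product $(\cdot,\cdot)$. The averaging in the next proof is a variant of the mean width argument of [11, 12]. It will be essential that the constant is a power of $c$.

**Lemma 4.1.** *For each $d$ there is $\kappa>0$ with the following property. Let $0<c\le\frac12$ and $0\le\varepsilon\le c^\kappa$. For $1\le i\le n$, let $x_i,q_i\in\mathbb R^d$ and $\lambda_i>0$, where $|q_i|=1$ and $|x_{i+1}-x_i|\le\lambda_i+\lambda_{i+1}$ for $i<n$. Put*
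$$a_i(w)=c\lambda_i+(q_i,x_i-w)-\varepsilon|w-x_i|.$$
*If $a_i(x_k)\le0$ whenever $k>i$, then $\max_{i,k}a_i(x_k)\ge c^\kappa\sum_i\lambda_i$.*

*Proof.* For a nonempty interval $I$ of indices, let $\lambda(I)=\sum_{i\in I}\lambda_i$ and $\mu(I)=\max_{i,k\in I}a_i(x_k)$. The function $\mu$ is monotone under inclusion, and $\mu(\{i\})=c\lambda_i$. The polygon through the points indexed by $I$ has length at most $2\lambda(I)$. Define
$$\delta_0=c,\qquad\delta_j=\frac{\delta_{j-1}}{200}\Big(\frac{\delta_{j-1}^2}{128d}\Big)^d,$$
and choose $\kappa$ so that $c^\kappa\le\delta_d$ for all $c\le\frac12$. Call $I$ *$j$-flat* if all $q_i$, $i\in I$, lie within $\delta_j$ of one $j$-dimensional subspace. Every interval is $d$-flat, so it suffices to prove
$$I\text{ is }j\text{-flat}\ \Longrightarrow\ \mu(I)\ge\delta_j\lambda(I). \tag{4.1}$$

No interval is $0$-flat. Assume (4.1) for $j-1$, and write $\delta=\delta_{j-1}$ and $\eta=\delta_j$. Let $I$ be $j$-flat with subspace $F$, and let $P$ be the orthogonal projection onto $F$. By scaling, assume that $\lambda(I)=1$.

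Starting from the left, cut $I$ into shortest possible intervals $B_1,\dots,B_s$ which are not $(j-1)$-flat, followed by a remainder which is empty or $(j-1)$-flat. If the remainder has weight at least $\frac12$, then $\mu(I)\ge\delta/2\ge\eta$. So assume that $\sum\lambda(B_r)\ge\frac12$.

Without its last index, $B_r$ is empty or $(j-1)$-flat. Hence $\mu(B_r)\ge\delta\lambda(B_r)/2$. Choose $i_0\in B_r$ and $y_r\in\{x_k:k\in B_r\}$ with $a_{i_0}(y_r)\ge\delta\lambda(B_r)/2$.

Since $B_r$ is not $(j-1)$-flat, we can choose $i_1,\dots,i_j\in B_r$ so that each $Pq_{i_m}$ is at distance at least $\delta-\eta\ge\delta/2$ from the span of $Pq_{i_1},\dots,Pq_{i_{m-1}}$. The parallelepiped
$$Q_r=\Big\{P\Big(q_{i_0}+\sum_{m=1}^j\tau_mq_{i_m}\Big):0\le\tau_m\le\frac{\delta}{16d}\Big\}$$
lies in the ball of radius $2$ of $F$. It occupies at least the fraction $(\delta^2/(128d))^d$ of that ball.

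Let $g_0=0$, and let $g_r$ be the maximum of $0$ and the functions $a_i$, $i\in B_1\cup\dots\cup B_r$. For $i\in B_r$ and every $w$, since $\varepsilon\le\eta$,
$$(Pq_i,w-y_r)\ge a_i(y_r)-g_r(w)-2\eta|w-y_r|,\qquad a_i(y_r)\ge-4\lambda(B_r).$$
Combining these inequalities with weights $1,\tau_1,\dots,\tau_j$ gives
$$(\xi,w-y_r)+2g_r(w)+4\eta|w-y_r|\ge\tfrac14\delta\lambda(B_r),\qquad\xi\in Q_r. \tag{4.2}$$

Put $y_0=y_1$ and, for $\xi\in F$,
$$h_r(\xi)=\min_{k\in I}\big[(\xi,x_k)+2g_r(x_k)+4\eta|x_k-y_r|\big].$$
We have $g_r\ge g_{r-1}$, and $g_{r-1}(y_r)=0$ by hypothesis. Together with (4.2), this yields
$$h_r(\xi)-h_{r-1}(\xi)\ge\tfrac14\delta\lambda(B_r)\mathbf 1_{Q_r}(\xi)-4\eta|y_r-y_{r-1}|.$$
Moreover, $\sum|y_r-y_{r-1}|\le2$ and $h_s-h_0\le2\mu(I)+8\eta$. Summing over $r$ and averaging over the ball of radius $2$ of $F$, we get
$$2\mu(I)+16\eta\ge\frac\delta8\Big(\frac{\delta^2}{128d}\Big)^d=25\eta.$$
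This proves (4.1). □

**Theorem 4.1.** *For each $d$ there is a constant $C_d$ with the following property. If $\dim X=d$, $A$ satisfies (A) and $x\in D(A)$, then the finite energy solution of (1.2) satisfies*
$$\int_0^\infty\|u'(t)\|\,dt\le C_d\operatorname{dist}(x,A^{-1}(0)).$$
*In particular, $u$ is bounded and converges to a zero of $A$.*

*Proof.* Translate an arbitrary zero to the origin. By John's theorem, choose a Euclidean norm with $|y|\le\|y\|\le\sqrt d\,|y|$. Functionals, identified with vectors, then satisfy $\|y^*\|\le|y^*|\le\sqrt d\,\|y^*\|$.

*Step 1. Inequalities along the trajectory.* Apply (2.4) to $u$ and a translate of $u$ in time. For Lebesgue points $0<t<s$ of $p$, we get
$$\langle u(s)-u(t),p(t)-p(s)\rangle\ge\int_0^\infty\big(v(t+r)-v(s+r)\big)^2dr. \tag{4.3}$$
At any other $t>0$, define $p(t)$ as a limit of values at Lebesgue points tending to $t$. Then $\|p(t)\|=v(t)$, and (2.5) and (4.3) hold at all positive times.

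We may assume that $u$ is not constant. Fix $t_0>0$ with $v(t_0)>0$, and choose $t_k$ with $v(t_k)=v_k:=2^{-k}v(t_0)$. Put
$$u_k=u(t_k),\qquad p_k=p(t_k),\qquad\ell_k=\int_{t_k}^{t_{k+1}}v\,dt>0.$$
Then $\sum\ell_k=\int_{t_0}^\infty v$. Take $t=t_k$ and $s=t_m$ with $m\ge k+2$. For $0\le r\le t_{k+1}-t_k$, the integrand in (4.3) is at least $v_kv(t_k+r)/8$. So (4.3) and (2.5) give
$$\langle u_m-u_k,p_k\rangle\ge\tfrac18v_k\ell_k-v_m\|u_m-u_k\|,\qquad\langle u_k,p_k\rangle\le-\tfrac12v_k\ell_k. \tag{4.4}$$
The second inequality implies
$$\ell_k\le2\|u_k\|,\qquad\|u_{k+1}\|\le3\|u_k\|. \tag{4.5}$$

*Step 2. Selection of separated times.* For an integer $N\ge2$, put
$$c=\frac1{8N\sqrt d},\qquad\delta=c^\kappa,\qquad\varepsilon=2^{-N}\sqrt d.$$
Fix $N$, depending only on $d$, so large that $\varepsilon\le\delta/12$.

Given $K$, repeatedly select a remaining index in $\{0,\dots,K\}$ with largest $\ell_k$, and delete all indices at distance less than $N$ from it. List the selected indices as $k_1<k_2<\cdots$. Then $k_1<N$ and $N\le k_{i+1}-k_i<2N$. Each $k\le K$ is at distance less than $N$ from some $k_i$ with $\ell_k\le\ell_{k_i}$.

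Set $x_i=u_{k_i}$, $q_i=p_{k_i}/|p_{k_i}|$ and $\lambda_i=N\ell_{k_i}$. The selection rule gives
$$|x_{i+1}-x_i|\le\lambda_i+\lambda_{i+1},\qquad\sum_{k\le K}\ell_k\le2\sum_i\lambda_i.$$
By (4.4), the hypotheses of Lemma 4.1 hold, and in addition
$$c\lambda_i+(q_i,x_i)\le0. \tag{4.6}$$

*Step 3. The number of scales.* Let $\Lambda_n=\lambda_1+\dots+\lambda_n$, and suppose that $\Lambda_n\ge|x_1|$. Then $|x_i|\le3\Lambda_n$ for $i\le n$. Lemma 4.1, applied to the first $n$ points, and (4.6) provide $i,k\le n$ with $(q_i,x_k)\le-\delta\Lambda_n$. For $e_n=x_k/|x_k|$, we thus have
$$|x_k|\ge\delta\Lambda_n,\qquad(q_i,e_n)\le-\delta/3.$$

Let $R=72/\delta^2$, suppose that $\Lambda_{n'}\ge R\Lambda_n$, and let $x_{k'}$ be the point defining $e_{n'}$. Then $|x_{k'}|\ge72\Lambda_n/\delta$, so $k'>n$. The inequality $a_i(x_{k'})\le0$ gives
$$(q_i,e_{n'})\ge-\frac{6\Lambda_n}{|x_{k'}|}-\varepsilon\ge-\frac\delta6.$$
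Hence $|e_n-e_{n'}|\ge\delta/6$. A $\delta/6$-separated subset of the unit sphere has at most $M=(1+12/\delta)^d$ elements. Therefore a sequence of values $\Lambda_n\ge|x_1|$ with successive ratios at least $R$ has at most $M$ terms.

By (4.5), $\lambda_1\le2N\sqrt d\,|x_1|$ and $\lambda_{n+1}\le2N9^N\sqrt d\,|x_n|$. Thus $\Lambda_{n+1}\le C\max\{|x_1|,\Lambda_n\}$ for $n\ge0$, where $\Lambda_0=0$ and $C\ge1$ depends only on $d$. Consequently,
$$\sum_i\lambda_i\le(CR)^M|x_1|\le(CR)^M3^N\|u(t_0)\|.$$
Let $K\to\infty$ and then $t_0\to0$. This proves the length estimate. The limit of $u$ is a zero by Theorem 3.2. □

## 5. Coercivity Condition (B) and Unbounded Solutions

In this section $X$ is infinite-dimensional and is not a Hilbert space. We use James's theorem [22] that a normed space of dimension at least three is an inner product space if Birkhoff orthogonality is additive on the left. In a smooth space, left additivity means that
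$$\langle a,Jx\rangle=\langle a,Jy\rangle=0\ \Longrightarrow\ \langle a,J(x+y)\rangle=0 \tag{5.1}$$
for all $a,x,y$.

A set $\Psi$ of unit functionals is called *norming* for a subspace if $\sup_{\psi\in\Psi}|\langle y,\psi\rangle|\ge\|y\|/2$ on that subspace. Every finite-dimensional subspace has a finite norming set.

**Lemma 5.1.** *Let $\Phi\subset X^*$ be finite, and let $\eta>0$. There are $b\in X$, $p_1,\dots,p_N\in X^*$, $c_1,\dots,c_N>0$, $\varepsilon\in(0,1]$ and a net $(w_\alpha)$ of unit vectors such that:*

*(a) $\|b\|>\frac12$, $\langle b,p_i\rangle=0$ for all $i$, and $|\langle b,\varphi\rangle|<\eta$ for $\varphi\in\Phi$;*

*(b) for every $y\in X$ and $y^*\in X^*$, eventually $\langle y,Jw_\alpha\rangle=\langle w_\alpha,y^*\rangle=0$;*

*(c) $\sum_ic_iJ^{-1}(p_i+\varepsilon Jw_\alpha)\rightharpoonup b$.*

*Proof.* The open cone $U=\{a\ne0:|\langle a,\varphi\rangle|<\eta\|a\|\text{ for all }\varphi\in\Phi\}$ meets every subspace of finite codimension. Suppose that (5.1) held for all $a\in U$. Then $J(x+y)$ would vanish on a nonempty open subset of $\ker Jx\cap\ker Jy$, hence on all of it. This contradicts James's theorem. So (5.1) fails for some $x,y$ and some unit vector $a\in U$.

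The point $ta$ of $\mathbb Ra$ nearest to $x+y$ is then nonzero. The vectors $x_1=x/t$, $x_2=y/t$ and $x_3=a-x_1-x_2$ have sum $a$, and $\langle a,Jx_i\rangle=0$.

Let $P=\operatorname{span}\{Jx_1,Jx_2,Jx_3\}$, and let $\pi:X\to P^*$ be the evaluation map. The set $\pi J^{-1}(P)$ spans $P^*$, because $\langle J^{-1}p,p\rangle>0$ for $p\ne0$. By appending pairs of opposite vectors, we obtain $x_1,\dots,x_N$ such that
$$p_i:=Jx_i\in P,\qquad\sum x_i=a,\qquad\operatorname{span}\{\pi x_i\}=P^*.$$

Given finite sets $G\subset X$ and $\Psi\subset X^*$, take a subspace of dimension $|G|+1$ annihilated by $\Psi$. The Borsuk–Ulam theorem gives a unit vector $w$ in it such that $Jw$ annihilates $G$. These vectors form a net satisfying (b). Pass to a universal subnet.

For each $\varepsilon$, the net $J^{-1}(p_i+\varepsilon Jw_\alpha)$ now has a weak limit $x_i^\varepsilon$. Norm-to-weak continuity gives $x_i^\varepsilon\rightharpoonup x_i$ as $\varepsilon\to0$. The linear map $(c_i)\mapsto\sum c_i\pi x_i$ is onto and vanishes at $(1,\dots,1)$. Hence there are $c_i^\varepsilon\to1$ with $\sum c_i^\varepsilon\pi x_i^\varepsilon=0$. The vectors $b^\varepsilon=\sum c_i^\varepsilon x_i^\varepsilon$ converge weakly to $a$, so any sufficiently small $\varepsilon$ works. □

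A finite or infinite sequence $z_0,z_1,\dots$ with distinct consecutive terms is a *chain* if
$$\langle z_m-z_k,J(z_k-z_{k-1})\rangle>0\qquad\text{for }1\le k<m.$$
The next lemma says that a chain can travel far and return almost to its starting point.

**Lemma 5.2.** *Let $\Phi$ be a finite set of unit functionals, let $q\in\Phi$, and let $0<\gamma<1$. There is a finite chain starting at $0$ such that:*

*(a) every later vertex $y$ satisfies $\langle y,q\rangle>0$ and $|\langle y,\varphi\rangle|\le\gamma$ for $\varphi\in\Phi$;*

*(b) some vertex has norm at least $1/\gamma$, and the last vertex has norm at most $\gamma$.*

*Proof.* Put $s_1=\gamma/10$, $S=4/\gamma$ and $\eta=s_1/(10S)$, and apply Lemma 5.1. Let $C\ge1$ bound all the numbers $\|p_i\|+\varepsilon$ and $c_i(\|p_i\|+\varepsilon)$. Set
$$R=2C^2/\varepsilon,\qquad\theta=\varepsilon/(100C),\qquad s_k=\theta^{k-1}s_1,\qquad w_0^*=q.$$

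*Choice of directions.* We choose members $w_k$ of the net recursively, writing
$$w_k^*=Jw_k,\qquad v_{ik}=c_iJ^{-1}(p_i+\varepsilon w_k^*),\qquad e_k=\sum_iv_{ik}+NRw_k-b.$$
Let $\Psi_0=\Phi$. Before choosing $w_k$, fix a finite set $\Psi_k\supset\Psi_{k-1}$ of unit functionals which is norming for $\operatorname{span}\{e_j:j<k\}$. Include in it $w_j^*$ and the normalizations of $p_i+\varepsilon w_j^*$ for $1\le j<k$. By Lemma 5.1(b) and (c), we can require, for all $i$ and all $\psi\in\Psi_k$,
$$\langle w_k,p_i\rangle=\langle w_k,w_{k-1}^*\rangle=\langle b,w_k^*\rangle=\langle J^{-1}p_i,w_k^*\rangle=0,\qquad|\langle e_k,\psi\rangle|\le\theta s_k/S.$$
Strict monotonicity of $J^{-1}$ then gives $\langle v_{ik},w_k^*\rangle>0$. Let $h_k$ be the unit vector in the direction of $J^{-1}(3w_{k-1}^*+w_k^*)$. Since $\|3w_{k-1}^*+w_k^*\|\ge2$, we have $\langle h_k,w_{k-1}^*\rangle\ge\frac13$.

Every weak cluster point of the bounded sequence $(e_k)$ lies in its closed span and is annihilated by $\bigcup\Psi_k$. Hence $e_k\rightharpoonup0$. Mazur's lemma gives $S_1,\dots,S_n\ge0$ with $\sum S_k=S$ and $\|\sum S_ke_k\|\le s_1$.

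*The path.* For $k=1,\dots,n$, phase $k$ consists of the following steps, in order:

(i) $s_kh_k$;

(ii) $s_kw_k$;

(iii) $n_k$ repetitions of the cycle $v_{1k},Rw_k,\dots,v_{Nk},Rw_k$, with each step multiplied by $S_k/n_k$;

(iv) $s_kw_k$.

Here $n_k$ is so large that one scaled cycle has length at most $\theta s_k$, and (iii) is omitted if $S_k=0$. The total displacement in (iii) is $S_k(b+e_k)$. Phase $n+1$ is the single step $-Sb+s_{n+1}w_n$.

Write each vertex as $y=\tilde y+\sigma b$. The number $\sigma\in[0,S]$ starts at $0$, increases by $S_k/n_k$ at the end of each cycle, and returns to $0$ at the last vertex. For $\psi\in\Psi_k$, the value $\langle\tilde y,\psi\rangle$ obeys two bounds:

- During part (iii) of phase $k$, it stays within $2\theta s_k$ of its value at the start of that part.
- From the start of phase $k$ onward, it stays within $4\sum_{m\ge k}s_m\le5s_k$ of its value at that moment.

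The term $\sigma b$ does not affect $w_k^*$ or $p_i+\varepsilon w_k^*$ for $k\ge1$. It changes a functional in $\Phi$ by at most $S\eta=s_1/10$.

*The chain condition.* The last step imposes no condition. There are three other kinds of steps.

For a step in the direction $v_{ik}$, the relevant functional is $p_i+\varepsilon w_k^*$. Before scaling, it gains $2C^2$ at each step $Rw_k$ and loses at most $C^2$ at each step $v_{jk}$. Its total gain therefore stays positive during the rest of (iii). It gains $\varepsilon s_k$ in (iv), and afterwards loses at most $5Cs_{k+1}<\varepsilon s_k$.

For a step in the direction $w_k$, the functional is $w_k^*$. It increases at every step of (ii)–(iv) in phase $k$, and also at the last step if $k=n$. If $0\le k<n$, it gains at least $s_{k+1}/3$ in part (i) of phase $k+1$. Afterwards it loses at most
$$\big(2\theta+5\theta+\tfrac1{10}\big)s_{k+1}<\tfrac15s_{k+1}, \tag{5.2}$$
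where the term $\frac1{10}$ is needed only for $k=0$. The case $k=0$ proves that $\langle y,q\rangle>0$.

For the step $s_kh_k$, the functional is $3w_{k-1}^*+w_k^*$. It gains $s_k$ in (ii). By the preceding paragraph, $w_k^*$ never falls below the value it has then, while $3w_{k-1}^*$ loses less than $\frac35s_k$. So the path is a chain.

Finally, $|\langle y,\varphi\rangle|\le5s_1+s_1/10\le\gamma$ for $\varphi\in\Phi$. At the last two vertices, $\|\tilde y\|\le3\sum s_k+s_1\le\gamma/2$. There $\sigma$ equals $S$ and $0$ respectively, which gives (b). □

**Theorem 5.1.** *Let $X$ be infinite-dimensional and not a Hilbert space. There is a Lipschitz convex function $f:X\to\mathbb R$ with a unique minimizer such that $A=\partial f$ satisfies (A) and (B), but (1.2) with $x=0$ has no bounded solution.*

*Proof. Step 1. An unbounded chain.* For a chain, let $q_k$ be the normalization of $J(z_k-z_{k-1})$. Start with $z_0=0$, any $z_1\ne0$, $\Phi_0=\emptyset$ and $\gamma_0=1$.

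At stage $r$, suppose that $z_0,\dots,z_n$ have been constructed. Choose a finite set $\Phi_r\supset\Phi_{r-1}\cup\{q_1,\dots,q_n\}$ of unit functionals, norming for the span of these vertices. Choose $0<\gamma_r\le\gamma_{r-1}/2$ with $4\gamma_r\le\langle z_n-z_k,q_k\rangle$ for $1\le k<n$. Append the translate by $z_n$ of the chain given by Lemma 5.2 for $\Phi_r$, $q_n$ and $\gamma_r$.

The result is again a chain. All vertices constructed at this or later stages satisfy $|\langle z_m-z_n,\varphi\rangle|\le2\gamma_r$ for $\varphi\in\Phi_r$. We thus obtain an unbounded infinite chain with
$$m_k:=\inf_{m>k}\langle z_m-z_k,q_k\rangle>0\qquad\text{for all }k\ge1.$$
The endpoints of the stages converge in norm to a point $z$ of $Y=\overline{\operatorname{span}}\{z_m\}$. The countable set $\Phi_\infty=\bigcup\Phi_r$ contains every $q_k$ and separates the points of $Y$. Moreover,
$$\langle z_m-z,\varphi\rangle\to0\qquad\text{for }\varphi\in\Phi_\infty. \tag{5.3}$$

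*Step 2. Rounding the corners.* Choose $\tau_k>0$ with $\sum_{i\ge k}\tau_i\le m_k/2$ for all $k$. Define
$$r_{2k-2}=r_{2k-1}=q_k,\qquad l_{2k-1}=\|z_k-z_{k-1}\|,\qquad l_{2k}=\tau_k.$$
Let $1=\mu_0>\mu_1>\cdots>0$ be numbers to be chosen. Starting with $t_0=0$, let $p$ vary affinely from $\mu_{j-1}r_{j-1}$ to $\mu_jr_j$ on $[t_{j-1},t_j]$. The duration is fixed by $\int_{t_{j-1}}^{t_j}\|p\|\,dt=l_j$. Put $u(t)=\int_0^tJ^{-1}p\,ds$, and let $\sigma(t)$ denote arc length.

Arc $2k-1$ of $u$ is a translate of $[z_{k-1},z_k]$, and arc $2k$ has length $\tau_k$. So $u$ is unbounded. Its speed is at most $1$, whence $t_j\to\infty$.

The number $\beta_k=\langle J^{-1}q_{k+1},q_k\rangle$ is positive by the chain condition. In particular $q_{k+1}\ne-q_k$, so $p$ never vanishes. On arcs $2k-1$, $2k$ and $2k+1$,
$$\langle u'/\|u'\|,q_k\rangle\ge\beta_k. \tag{5.4}$$
On the middle arc, this holds because the derivative of the convex function $\alpha\mapsto\|\alpha q_k+q_{k+1}\|$ is nondecreasing.

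For $j\in\{2k-1,2k\}$, put $\eta_j=\min\{\beta_k,m_k/2\}$. For $t\ge t_j$, put $\Delta_j(t)=\min\{1,\sigma(t)-\sigma(t_j)\}$. Then
$$\langle u(t)-u(t_j),r_{j-1}\rangle\ge\eta_j\Delta_j(t),\qquad|\langle u(t)-u(t_j),r_j\rangle|\le C_j\Delta_j(t), \tag{5.5}$$
with $C_j\ge1$ independent of the $\mu_i$. The first inequality follows from (5.4) up to the end of arc $2k+1$, and afterwards from the choice of $m_k$ and the $\tau_i$. The second holds because $r_j$ is a unit functional which is bounded on the chain, by (5.3).

*Step 3. Choice of the speeds.* Require $\mu_j\le\eta_j\mu_{j-1}/(4C_j)$. On arc $j$,
$$p'=g_j:=-a_j\Big(r_{j-1}-\frac{\mu_j}{\mu_{j-1}}r_j\Big),\qquad a_j=\frac{\mu_{j-1}}{t_j-t_{j-1}}.$$
The mean of $\|p\|$ on this arc lies between $\mu_{j-1}/4$ and $\mu_{j-1}$. Hence $\mu_{j-1}^2/(4l_j)\le a_j\le\mu_{j-1}^2/l_j$. We can therefore choose the $\mu_j$ successively so small that also
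$$4a_{j+1}\le a_j\eta_j,\qquad\mu_j^2\le a_j\eta_j,\qquad\mu_jl_{j+1}\le2^{-j}. \tag{5.6}$$
The last condition gives $\int_0^\infty\|u'\|^2dt\le\sum\mu_{j-1}l_j<\infty$.

Let $V=\frac12\|p\|^2$. On arc $j$, we have $V'=\langle u',g_j\rangle$. Thus $V(t)=L_j(u(t))$ there, for an affine function $L_j$ with linear part $g_j$. By (5.4), on this arc,
$$\tfrac12a_j\eta_j\le-\frac{dV}{d\sigma}\le\|g_j\|\le2a_j. \tag{5.7}$$
We claim that
$$L_j(u(t))\le V(t)\qquad\text{for all }j\text{ and all }t\ge0. \tag{5.8}$$
For $t\le t_{j-1}$, (5.6) and (5.7) give
$$L_j(u(t))-V(t_{j-1})\le2a_j\big(\sigma(t_{j-1})-\sigma(t)\big)\le V(t)-V(t_{j-1}).$$
For $t\ge t_j$, (5.5)–(5.7) and $V(t_j)=\mu_j^2/2$ give
$$V(t_j)-L_j(u(t))\ge\tfrac12a_j\eta_j\Delta_j(t)\ge V(t_j)-V(t).$$
This proves (5.8).

*Step 4. The function.* Let $\bar z=z+\sum_k(u(t_{2k})-u(t_{2k-1}))$. As $t\to\infty$, we have $\operatorname{dist}(u(t)-\bar z,Y)\to0$, and $\langle u(t)-\bar z,\varphi\rangle\to0$ for $\varphi\in\Phi_\infty$. Since $V(t)\to0$, (5.8) gives $L_j(\bar z)\le0$.

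Enumerate $\Phi_\infty$ as $(\varphi_i)$, and define a continuous norm on $X$ by
$$\nu(y)=\operatorname{dist}(y,Y)+\sum_i\frac{2^{-i}|\langle y,\varphi_i\rangle|}{1+\sup_t|\langle u(t)-\bar z,\varphi_i\rangle|}.$$
The function $\nu(u(t)-\bar z)$ is bounded by some $K>0$ and tends to $0$. Hence
$$\chi(s)=\inf\big(\{1\}\cup\{V(t):\nu(u(t)-\bar z)\ge s\}\big)$$
is nondecreasing, and it is positive for $s>0$. The function $\omega(s)=K^{-1}\int_0^s\chi$ is convex, increasing and Lipschitz, and $\omega(\nu(u(t)-\bar z))\le V(t)$. Put
$$f(y)=\max\Big\{\omega(\nu(y-\bar z)),\ \sup_jL_j(y)\Big\}.$$
This function is convex and Lipschitz. It vanishes at $\bar z$ and is positive elsewhere.

On arc $j$, we have $f(u(t))=V(t)=L_j(u(t))$, so $p'(t)=g_j\in\partial f(u(t))$. Thus $u$ is an unbounded strong solution of finite energy with $u(0)=0$. By Theorem 3.2(1) and Lemma 2.2, there is no bounded solution with this initial value.

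Condition (A) holds because $0\in\partial f(\bar z)$. For (B), given $x\ne\bar z$, take $y=(x+\bar z)/2$ and $y^*\in\partial f(y)$. Then $\langle x-y,y^*\rangle=\langle y-\bar z,y^*\rangle\ge f(y)>0$. □

## 6. Barbu's Theorem and Equilibrium Problems

**Theorem 6.1.** *For a reflexive, strictly convex and smooth real Banach space $X$, the following are equivalent.*

*(1) $X$ is a Hilbert space or is finite-dimensional.*

*(2) For every maximal monotone $A:X\to2^{X^*}$ and every $x\in D(A)$, problem (1.2) has a bounded solution if and only if $A$ satisfies (A).*

*(3) For every Lipschitz convex $f:X\to\mathbb R$ with a unique minimizer and every $x\in X$, problem (1.2) with $A=\partial f$ has a bounded solution.*

*Proof.* (1)⇒(2). A bounded solution implies (A) by Theorem 3.2. Conversely, assume (A), and let $u$ be the solution of Theorem 3.1. If $X$ is a Hilbert space, (2.5) shows that $\|u(t)-z\|$ is nonincreasing for each zero $z$, as in Barbu's theorem. If $X$ is finite-dimensional, Theorem 4.1 applies.

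The implication (2)⇒(3) is immediate, and (3)⇒(1) is Theorem 5.1. □

**Remark 6.1.** The finite length conclusion of Theorem 4.1 fails in every infinite-dimensional $X$. Outside Hilbert spaces, this follows from Theorem 5.1. In a Hilbert space, take an orthonormal sequence $(e_k)$ and $Ay=\sum16^{-k}(y,e_k)e_k$. The bounded solution $u(t)=\sum k^{-1}\exp(-t/4^k)e_k$ has length at least $(e^{-1}-e^{-4})/k$ on $[4^k,4^{k+1}]$.

Finally, let $C\subset X$ be closed and convex, and let $F:C\times C\to\mathbb R$ be a monotone bifunction. Define
$$A^Fx=\{x^*\in X^*:F(x,y)\ge\langle y-x,x^*\rangle\text{ for all }y\in C\}$$
for $x\in C$, and $A^Fx=\emptyset$ otherwise. Following [23], $F$ is called maximal monotone when $A^F$ is. The zeros of $A^F$ are the equilibrium points of $F$, that is, the points $x\in C$ with $F(x,\cdot)\ge0$ on $C$.

**Corollary 6.1.** *Let $X$ be a Hilbert space or be finite-dimensional, let $F$ be maximal monotone, and let $x\in D(A^F)$. Then $F$ has an equilibrium point if and only if (1.2) with $A=A^F$ has a bounded solution. In finite dimensions, this solution has finite length and converges to an equilibrium point. In every other reflexive, strictly convex and smooth $X$, the equivalence fails for some $x$ and some maximal monotone $F$ with exactly one equilibrium point.*

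*Proof.* Apply Theorems 6.1, 3.2 and 4.1 to $A^F$. For the last assertion, take $C=X$ and $F(x,y)=f(y)-f(x)$, with $f$ from Theorem 5.1. Then $A^F=\partial f$. □
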